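# A Short Proof of Fast Rates in Pool-Based Batch Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a classifier from a pool of unlabeled points whose labels can be requested in a few batches. Gentile, Wang and Zhang showed that, for noisy linear models, a stage-wise greedy algorithm attains fast rates under the low-noise condition while re-training only logarithmically often. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The number of stages is read off a single binomial count, and the passage from the pool to the population is a single moment computation. No covering of margin scales, fixed-point equation or Rademacher symmetrization is needed. The resulting bounds have explicit constants and fewer logarithmic factors.

## 1 Introduction

Active learning saves labels by letting the learner choose which ones to see. Every round of choices costs a visit to the labelers and a re-training of the model, so one would like to ask for labels in a few large *batches*. The points of a batch must then be useful individually without duplicating one another.

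Gentile, Wang and Zhang (2022), henceforth GWZ, meet both requirements in the *pool-based* model. At each stage their algorithm queries a greedy design, fits a model, and sets aside the points on which that model is confident. Their main theorem (Theorem 4.1 there) bounds the excess risk, the label complexity and the number of stages for linear models.

Much of their proof goes into relating the pool to the distribution it came from, which has to be done twice. To bound the number of stages, they count small-margin points at all scales through a covering argument, define a critical scale by a fixed-point equation, and estimate its solution. To bound the risk, they combine a ghost sample, Rademacher symmetrization, Hoeffding's inequality and a multiplicative Chernoff bound. We replace each of these two arguments by one expectation bound followed by Markov's inequality.

### 1.1 Content and contributions

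1. We prove the main theorem of GWZ at full strength (Theorem 4.1 and Corollary 4.2). The proof consists of four short lemmas in Appendix A. Its only external inputs are Hoeffding's inequality and Sauer's lemma.
2. As an optional refinement, we lower the factor $\log^2(T/\delta)$ in the bounds to $\log(T/\delta)$ (Proposition 4.3).
3. We carry the argument over to the logistic and nonlinear extensions of GWZ, with the small differences stated in Sections 5 and 6. The main proof does not depend on these sections.

## 2 Preliminaries and Notation

Let $(x,y)$ be a random pair in $\mathcal X\times\{-1,+1\}$, and let $f^*(x)=\mathbb P(y=1\mid x)$. The Bayes predictor is $h^*=\operatorname{sgn}(f^*-1/2)$, where $\operatorname{sgn}0=1$. The *margin* of $x$ is $m(x)=|2f^*(x)-1|$. The risk $\mathcal L(h)=\mathbb P(h(x)\ne y)$ of a classifier $h$ satisfies

$$\mathcal L(h)-\mathcal L(h^*)=\mathbb E\,\phi_h(x),\qquad \phi_h(x)=m(x)\,\mathbf 1\{h(x)\neq h^*(x)\}.\tag{1}$$

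Like GWZ, we assume the low-noise condition of Mammen and Tsybakov (1999): for some unknown $\alpha\ge0$ and $\epsilon_0\in(0,1]$,

$$\mathbb P(m(x)<\epsilon)\le\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,\epsilon_0].\tag{2}$$

The pairs $(x_1,y_1),\dots,(x_T,y_T)$ are independent copies of $(x,y)$. The learner sees the *pool* $\mathcal P=(x_1,\dots,x_T)$ and may query each label once. Repeated points count as distinct members of the pool. We write $N_T(\mathcal P)$ for the number of queries, and

$$Z_r=|\{i\le T: m(x_i)<r\}|$$

for the number of pool points with margin below $r$.

Throughout, $\delta\in(0,1]$ and $\lambda=\log(T/\delta)$. We take $T\ge2$, as the term $\log\log T$ in the bounds of GWZ also requires. We write $\|x\|_A^2=x^\top Ax$. Suprema over classes are assumed measurable, which is automatic for halfspaces.

## 3 Related work

The theorem appeared at ICML 2022 and later in JMLR, and we know of no proof other than its authors'. Our numbering and comparisons refer to the arXiv version. We retain its outline: accuracy of each stage, length of each stage, and a partition of the pool into queried, pseudo-labeled and leftover points. The first two steps are standard in linear bandits (Auer, 2002; Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020; Gales et al., 2022). Counting the points below one margin threshold is familiar from selective sampling (Dekel et al., 2012).

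Lemma A.4 is a relative VC inequality of a classical kind (Vapnik and Chervonenkis, 1971; Anthony and Shawe-Taylor, 1993), and we claim no novelty for its statement. Its proof combines ideas with known precedents. Catoni (2004) avoids the symmetrization lemma by integrating over an exchangeable shadow sample. Campi and Garatti (2008) read moments of a risk off additional sample points. Summing the pointwise maximum of several distributions goes back to Shtarkov (1987).

For designs that may repeat points, the variance $d/t$ after $t$ observations is the benchmark of Kiefer and Wolfowitz (1960). Greedy schemes approaching it were analyzed by Wynn (1970) and Khachiyan (1996). Proposition 4.3 rests on a bound of this order for greedy selection without repetition.

## 4 The linear case

Let $f^*(x)=(1+\langle w^*,x\rangle)/2$, with $w^*$ and $x$ in the unit ball of $\mathbb R^d$. Then $m(x)=|\langle w^*,x\rangle|$. We identify a vector $w$ with the classifier $\operatorname{sgn}\langle w,\cdot\rangle$.

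**Algorithm 1 (GWZ).** Let $\mathcal P_0=\mathcal P$. For $\ell=1,2,\dots$, set

$$\gamma_\ell=2^{1-\ell},\qquad K_\ell=1+\sqrt{2\log\frac{2\ell(\ell+1)T}{\delta}},\qquad \epsilon_\ell=\frac{2^{-\ell}}{K_\ell},$$

and perform the following steps.

1. Start from $\mathcal Q_\ell=\emptyset$ and $A=I$. While some $x\in\mathcal P_{\ell-1}\setminus\mathcal Q_\ell$ has $\|x\|_{A^{-1}}>\epsilon_\ell$, take one that maximizes this norm, add it to $\mathcal Q_\ell$, and add $xx^\top$ to $A$.
2. Query the $T_\ell=|\mathcal Q_\ell|$ selected labels and set $w_\ell=A^{-1}\sum_{x_i\in\mathcal Q_\ell}y_ix_i$.
3. Give the pseudo-label $\operatorname{sgn}\langle w_\ell,x\rangle$ to each point of $\mathcal C_\ell=\{x\in\mathcal P_{\ell-1}\setminus\mathcal Q_\ell:|\langle w_\ell,x\rangle|>2^{-\ell}\}$.
4. Let $\mathcal P_\ell=\mathcal P_{\ell-1}\setminus(\mathcal Q_\ell\cup\mathcal C_\ell)$. If $|\mathcal P_\ell|<d/\gamma_\ell^2$, set $L=\ell$ and stop.

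The output is any $\widehat w$ that fits all the pseudo-labels, for instance an SVM. An empty $\mathcal Q_\ell$ gives $w_\ell=0$ and $\mathcal C_\ell=\emptyset$, so it needs no separate treatment.

### 4.1 Analysis

All three guarantees can be expressed through one deterministic quantity $S$, defined by

$$r=\min\left\{\epsilon_0,\ (d/T)^{\frac1{\alpha+2}}\right\},\qquad S=\frac{2d}{r^2}+\log\frac3\delta.\tag{3}$$

**Theorem 4.1.** *Let $T\ge d$ and $\kappa=240\lambda^2$. With probability at least $1-\delta$, an output $\widehat w$ of Algorithm 1 exists, and for every choice of it*

$$\mathcal L(\widehat w)-\mathcal L(w^*)\le\frac{30\kappa\sqrt{dS}}{T},\qquad N_T(\mathcal P)\le6\kappa S,\qquad L\le2+\log_4\frac Sd.$$

*Proof sketch (the full proof is in Appendix A).* With high probability, all pseudo-labels agree with $h^*$ and the points of $\mathcal P_\ell$ have margin at most $\gamma_\ell$. Stage $\ell$ makes at most $\kappa d/\gamma_\ell^2$ queries.

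Once $\gamma_\ell<r$, at most $Z_r$ points survive, and the algorithm continues only if $d/\gamma_\ell^2\le Z_r$. Thus the single event $Z_r\le S$ bounds $L$, although $L$ is random. Two geometric sums then bound the number of queries and $\sum_i\phi_{\widehat w}(x_i)$.

To pass to the risk, append $k$ fresh points to the pool. A classifier with few errors on the pool and a large risk would have a good chance of locating the fresh points among its errors. By exchangeability, a guess of their positions succeeds with probability at most $T^{-k}$, and halfspaces provide only $(2T+1)^d$ ways to guess. ∎

**Corollary 4.2 (Theorem 4.1 of GWZ).** *Let $T\ge d$, $Y=\log\frac{\log T}{\delta}$ and $C=\log^2(T/\delta)\,(1+\log^2(1/\epsilon_0))$. For an absolute constant $\bar C$, with probability at least $1-\delta$,*

$$\begin{aligned}
\mathcal L(\widehat w)-\mathcal L(w^*)&\le\bar CC\left(\max\left\{\Big(\frac dT\Big)^{\frac{\alpha+1}{\alpha+2}},\ \frac d{T\epsilon_0}\right\}+\frac YT\right),\\
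N_T(\mathcal P)&\le\bar CC\left(\max\left\{d^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}},\ \frac d{\epsilon_0^2}\right\}+Y^2\right),\\
L&\le\bar C\left(\max\left\{\frac{\log(T/d)}{\alpha+2},\ \log\frac4{\epsilon_0}\right\}+Y\right).
\end{aligned}$$

The factor $1+\log^2(1/\epsilon_0)$ is in fact unnecessary. As in GWZ, the proof allows Step 1 to select any point above the threshold. Using the fact that it selects a maximizer saves a further logarithm.

**Proposition 4.3.** *Theorem 4.1 also holds with $\kappa=480\lambda$. Hence Corollary 4.2 holds with $C=\log(T/\delta)$.*

### 4.2 Constant batch size

To work with batches of size $B$, GWZ cut each $\mathcal Q_\ell$ into $\lceil T_\ell/B\rceil$ batches and charge $B$ labels for each. This leaves $\widehat w$ unchanged and adds at most $BL$ to the label count. Their constant-batch corollary therefore follows from Corollary 4.2.

## 5 The logistic case

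Now let $f^*(x)=1/(1+e^{-\langle w^*,x\rangle})$, with $\|x\|\le1$ and $\|w^*\|\le R$ for a known $R\ge1$. Algorithm 2 of GWZ follows Algorithm 1, with confidence threshold $R_\ell=R2^{-\ell}$ in Step 3 and with

$$\gamma_\ell=2R_\ell,\qquad b_\ell=\log\frac{2d\ell(\ell+1)}\delta,\qquad\epsilon_\ell=\frac{R_\ell}{16e^{8R_\ell}\sqrt{db_\ell}+4Re^{4R_\ell}}.$$

Its estimator $w_\ell$ minimizes

$$G(w)=\sum_{x_i\in\mathcal Q_\ell}\log\big(1+e^{-y_i\langle w,x_i\rangle}\big)+\tfrac18e^{-4R_\ell}\|w\|^2$$

subject to $|\langle w,x\rangle|\le4R_\ell$ on $\mathcal Q_\ell$.

**Theorem 5.1.** *Let $T\ge d$, $\kappa=(d\lambda+R^2)(\lambda+R)$ and $U=de^{8R}\lceil\log_2R\rceil$, and let $S$ be as in (3). With probability at least $1-\delta$,*

$$\mathcal L(\widehat w)-\mathcal L(w^*)=O\Big(\kappa\,\frac{\sqrt{dS}+U}T\Big),\qquad N_T(\mathcal P)=O\big(\kappa(S+U)\big),\qquad L\le2+\log_4\frac{R^2S}d.$$

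This gives Theorem 5.1 of GWZ, with the label bound in the form of their Corollary B.5. Their Theorem 5.1 divides the additive terms of that bound by $T$, which we take to be a misprint and do not claim.

## 6 The nonlinear case

Let $f^*$ belong to a class $\mathcal F$ of $[0,1]$-valued functions with VC-subgraph dimension $V\ge1$. Writing $\|f\|_{\mathcal Q}^2=\sum_{x\in\mathcal Q}f(x)^2$, define

$$D(x,\mathcal Q)=\sup_{f,g\in\mathcal F}\frac{|f(x)-g(x)|}{\sqrt{1+\|f-g\|_{\mathcal Q}^2}}\le1.$$

Let $\mathrm{Dim}$ be the maximum of $\sum_tD(x_t,\{x_1,\dots,x_{t-1}\})$ over all orderings of the pool.

Algorithm 3 of GWZ selects points by $D(x,\mathcal Q_\ell)$. It fits $\widehat f_\ell\in\mathcal F$ to the values $(1+y_i)/2$ by least squares and uses $\widehat f_\ell(x)-1/2$ in place of $\langle w_\ell,x\rangle$. It stops when $|\mathcal P_\ell|<4^{\ell-1}\mathrm{Dim}$, and outputs $\widehat h=\operatorname{sgn}(\widehat f-1/2)$ for some $\widehat f\in\mathcal F$ fitting the pseudo-labels. With $M_0=(eT^2/V)^V$, their Appendix C takes

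$$K_\ell=1+\Big(8\log\tfrac{2\ell(\ell+1)M_0}\delta+16+2\sqrt{8\log\tfrac{8\ell(\ell+1)T^2}\delta}\Big)^{1/2}.$$

We make two changes in degenerate cases. When $\mathcal Q_\ell$ is empty, we let $\widehat f_\ell$ be any member of $\mathcal F$. (GWZ use the constant $1/2$, which may be far from every member.) We also use $\max\{1,\mathrm{Dim}\}$ in the stopping test.

**Theorem 6.1.** *Let $T\ge V$, $n=\max\{1,\lceil\mathrm{Dim}\rceil\}$ and $r_n=\min\{\epsilon_0,(n/T)^{1/(\alpha+2)}\}$. With these two changes, with probability at least $1-\delta$,*

$$\mathcal L(\widehat h)-\mathcal L(h^*)=O\Big(\frac{V\lambda^{3/2}n}{Tr_n}\Big),\qquad N_T(\mathcal P)=O\Big(\frac{V\lambda^2n}{r_n^2}\Big),\qquad L\le\log_4\frac\lambda{r_n^2}+O(1).$$

When $\mathrm{Dim}\ge1$, these bounds imply those in Theorem 6.1 of GWZ.

## 7 Conclusions and open questions

The main theorem of GWZ needs only two facts about the distribution of the pool: one binomial tail and one moment inequality. Neither refers to the stages of the algorithm. We leave open whether the remaining factor $\log T$ in Proposition 4.3 can be avoided. The extra factor $d$ in the logistic case, which GWZ point out, also remains.

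## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Anthony and J. Shawe-Taylor (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- M. Campi and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
- O. Catoni (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.
- O. Dekel, C. Gentile and K. Sridharan (2012). Selective sampling and active learning from single and multiple teachers. *JMLR* 13.
- S. Gales, S. Sethuraman and K.-S. Jun (2022). Norm-agnostic linear bandits. arXiv:2205.01257.
- C. Gentile, Z. Wang and T. Zhang (2022). Fast rates in pool-based batch active learning. arXiv:2202.05448. Conference version: *ICML* 2022, PMLR 162. Journal version: *JMLR* 25(262), 2024.
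- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- L. Khachiyan (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- E. Mammen and A. Tsybakov (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13.
- Yu. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- V. Vapnik and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
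- H. Wynn (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.

## A Proofs for Section 4

We begin with the accuracy and the length of a stage.

**Lemma A.1.** *With probability at least $1-\delta/3$, we have $|\langle w_\ell-w^*,x\rangle|\le2^{-\ell}$ for all $\ell\le L$ and all $x\in\mathcal P_{\ell-1}\setminus\mathcal Q_\ell$.*

*Proof.* Condition on the pool and on the labels revealed before stage $\ell$. This determines whether the stage is run, and it fixes $\mathcal P_{\ell-1}$, $\mathcal Q_\ell$ and the final matrix $A$ of the stage. The labels of $\mathcal Q_\ell$ have not been inspected, so the noises $\xi_i=y_i-\mathbb E[y_i\mid x_i]$, $x_i\in\mathcal Q_\ell$, are still independent and centered. Each lies in an interval of length 2.

Fix $x\in\mathcal P_{\ell-1}\setminus\mathcal Q_\ell$. Put $u=A^{-1}x$, and $a_i=\langle u,x_i\rangle$ for $x_i\in\mathcal Q_\ell$. Then $x=u+\sum_ia_ix_i$ and $\langle w_\ell,x\rangle=\sum_ia_iy_i$, so

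$$\langle w_\ell-w^*,x\rangle=\sum_ia_i\xi_i-\langle w^*,u\rangle,\qquad\|a\|^2+\|u\|^2=\langle u,x\rangle\le\epsilon_\ell^2.$$

Let $z=\sqrt{K_\ell^2-1}$. By Hoeffding's inequality (Lemma D.1) and Cauchy–Schwarz, except with probability $2e^{-z^2/2}$,

$$|\langle w_\ell-w^*,x\rangle|\le z\|a\|+\|u\|\le K_\ell\epsilon_\ell=2^{-\ell}.$$

We have $z^2/2=(K_\ell-1)^2/2+(K_\ell-1)$ and $K_\ell-1\ge\sqrt{2\log4}>\log3$. The failure probability is therefore at most $\delta/(3\ell(\ell+1)T)$. Sum over $x$ and $\ell$. ∎

**Lemma A.2.** *Every stage satisfies $T_\ell\le d\log_2(1+T)/\epsilon_\ell^2\le240\lambda^2d/\gamma_\ell^2$.*

*Proof.* Each selection multiplies $\det A$ by $1+\|x\|_{A^{-1}}^2>1+\epsilon_\ell^2\ge2^{\epsilon_\ell^2}$. The eigenvalues of $A$ never exceed $1+T$, so $2^{\epsilon_\ell^2T_\ell}\le(1+T)^d$. This is the first inequality.

Since $4^{T-1}>T$, the algorithm stops by stage $T$. Hence $2\ell(\ell+1)T\le T^5$ and $K_\ell^2\le(1+\sqrt{10\lambda})^2\le20\lambda$, which gives $\epsilon_\ell^{-2}\le80\lambda/\gamma_\ell^2$. Finally, $\log_2(1+T)\le3\lambda$. ∎

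The next lemma is deterministic. It uses only Step 4 of the algorithm and the relation $\gamma_\ell=\gamma_02^{-\ell}$ with $\gamma_0\ge1$.

**Lemma A.3.** *Let $\kappa\ge1$, $r\in(0,1]$ and $S\ge\max\{d/r^2,Z_r\}$. Suppose that for every $\ell\le L$ we have $T_\ell\le\kappa d/\gamma_\ell^2$, that $m\le\gamma_\ell$ on $\mathcal P_\ell$, and that a classifier $h$ agrees with $h^*$ on $\mathcal C_\ell$. Then*

$$\frac d{\gamma_L^2}\le4S,\qquad N_T(\mathcal P)\le6\kappa S,\qquad\sum_{i\le T}\phi_h(x_i)\le10\kappa\sqrt{dS}.$$

*Proof.* The first claim says $d/\gamma_{L-1}^2\le S$, which is clear if $\gamma_{L-1}\ge r$. Otherwise $L\ge2$, the algorithm did not stop at stage $L-1$, and every point of $\mathcal P_{L-1}$ has margin below $r$. Thus

$$d/\gamma_{L-1}^2\le|\mathcal P_{L-1}|\le Z_r\le S.$$

Next, $N_T(\mathcal P)=\sum_\ell T_\ell\le\frac43\kappa d/\gamma_L^2\le6\kappa S$. Finally, on the pool $\phi_h$ vanishes outside $\mathcal P_L$ and the sets $\mathcal Q_\ell\subseteq\mathcal P_{\ell-1}$. Since also $m\le1\le\gamma_0$ on $\mathcal P_0$,

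$$\sum_{i\le T}\phi_h(x_i)\le\gamma_L|\mathcal P_L|+\sum_{\ell\le L}\gamma_{\ell-1}T_\ell\le(1+4\kappa)\frac d{\gamma_L}\le10\kappa\sqrt{dS}.\qquad∎$$

It remains to pass from the pool to the population.

**Lemma A.4.** *Let $\Phi$ be a class of functions $\mathcal X\to[0,1]$ with at most $M$ distinct restrictions to any $2T$ points, and let $k=\lceil\log(3M/\delta)\rceil$. With probability at least $1-\delta/3$, every $\phi\in\Phi$ satisfies*

$$\mathbb E\,\phi(x)\le\frac eT\Big(k+\sum_{i\le T}\phi(x_i)\Big).$$

*Proof.* The claim is trivial if $k>T$. Otherwise draw $k$ further independent points $x_{T+1},\dots,x_{T+k}$. For $J=(j_1,\dots,j_k)\in\{1,\dots,T+k\}^k$ define, with $0/0=0$,

$$W_J=\max_{\phi\in\Phi}\frac{\phi(x_{j_1})\cdots\phi(x_{j_k})}{\big(\sum_{i\le T+k}\phi(x_i)\big)^k}.$$

For each of the at most $M$ restrictions, these ratios sum over $J$ to at most 1. Hence $\sum_JW_J\le M$. At least $T^k$ tuples have distinct entries, and by exchangeability they all have the same $\mathbb EW_J$. So $W=W_{(T+1,\dots,T+k)}$ satisfies $\mathbb EW\le M/T^k$.

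By Markov's inequality, with probability at least $1-\delta/3$,

$$\mathbb E[W\mid\mathcal P]\le\frac{3M}{\delta T^k}\le\Big(\frac eT\Big)^k.$$

On the other hand, the new points are independent and add at most $k$ to the sum in the denominator. So for every pool and every $\phi\in\Phi$,

$$\mathbb E[W\mid\mathcal P]\ge\left(\frac{\mathbb E\,\phi(x)}{k+\sum_{i\le T}\phi(x_i)}\right)^k.$$

Take $k$-th roots. ∎

**Proof of Theorem 4.1.** By (2) and (3), $Z_r$ is binomial with mean at most $Tr^\alpha\le d/r^2$. Thus $\mathbb Ee^{Z_r}\le e^{(e-1)d/r^2}$, and Markov's inequality gives $\mathbb P(Z_r>S)\le\delta/3$.

By Sauer's lemma (Lemma D.2), Lemma A.4 applies to $\{\phi_w:w\in\mathbb R^d\}$ with $M=(2T+1)^d$. For this $M$ we have $k\le7d\lambda\le\kappa\sqrt{dS}$. With probability at least $1-\delta$, the event $Z_r\le S$ and the conclusions of Lemmas A.1 and A.4 hold together. Assume that they do.

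By Lemma A.1, on $\mathcal C_\ell$ the number $\langle w^*,x\rangle$ is nonzero and has the sign of $\langle w_\ell,x\rangle$. So $w^*$ fits the pseudo-labels, and any $\widehat w$ that fits them agrees with $h^*$ on every $\mathcal C_\ell$. On $\mathcal P_\ell$, the same lemma gives $m(x)\le|\langle w_\ell,x\rangle|+2^{-\ell}\le\gamma_\ell$.

Together with Lemma A.2, these are the hypotheses of Lemma A.3, which gives the bounds on $L$ and $N_T(\mathcal P)$. By (1) and Lemma A.4,

$$\mathcal L(\widehat w)-\mathcal L(w^*)\le\frac eT\big(k+10\kappa\sqrt{dS}\big)\le\frac{30\kappa\sqrt{dS}}T.\qquad∎$$

**Proof of Corollary 4.2.** The first two maxima in the statement equal $d/(Tr)$ and $d/r^2$. The third, which we call $H$, is at least $\max\{1,\log(1/r)\}$. Since $T\ge2$, we have $Y\ge\log(1/\delta)-\frac12$, and hence $\log(3/\delta)\le Y+2$. Using also $d\ge1\ge r$,

$$\sqrt{dS}\le\frac{2d}r+\log\frac3\delta\le7\Big(\frac dr+Y\Big),\qquad S\le5\Big(\frac d{r^2}+Y^2\Big),$$

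$$2+\log_4\frac Sd\le2+\log_4\frac4{\delta r^2}\le9(H+Y).$$

Substitute these into Theorem 4.1. ∎

This completes the proof of the main theorem. We turn to the optional refinement.

**Proof of Proposition 4.3.** Fix a nonempty stage. Let $v_1,v_2,\dots$ be its selections, $A_t=I+\sum_{j\le t}v_jv_j^\top$, and $g_t=\|v_t\|^2_{A_{t-1}^{-1}}$. The matrices increase and each selection is a maximizer, so

$$g_j\le\|v_j\|^2_{A_{s-1}^{-1}}\le g_s\le1\qquad\text{for }s\le j.$$

Choose $t$ maximizing $tg_t$, and put $s=\lceil t/2\rceil$ and $q=t-s+1\ge t/2$. Then $g_s\le2g_t$. By the AM–GM inequality for eigenvalues,

$$2^{qg_t}\le\prod_{j=s}^t(1+g_j)=\det(A_{s-1}^{-1}A_t)\le\Big(\frac{\operatorname{tr}(A_{s-1}^{-1}A_t)}d\Big)^d\le\Big(1+\frac{2qg_t}d\Big)^d.$$

Since $2^u>1+2u$ for $u\ge3$, we get $qg_t<3d$. Therefore $T_\ell\epsilon_\ell^2<T_\ell\,g_{T_\ell}\le tg_t<6d$. As $\epsilon_\ell^{-2}\le80\lambda/\gamma_\ell^2$, this gives $T_\ell\le480\lambda d/\gamma_\ell^2$. Use this bound in place of Lemma A.2. ∎

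## B Proofs for Section 5

**Proof of Theorem 5.1.** Condition as in Lemma A.1, and suppose that $|\langle w^*,x\rangle|\le4R_\ell$ on $\mathcal P_{\ell-1}$, as is true for $\ell=1$. Then $w^*$ is feasible.

Put $c=e^{-4R_\ell}/4$ and $v=\frac12\sum_{x_i\in\mathcal Q_\ell}\xi_ix_i$. We have $\nabla G(w^*)=cw^*-v$, and $\nabla^2G\succeq cA$ on the convex feasible set. With $\Delta=w_\ell-w^*$,

$$0\ge G(w_\ell)-G(w^*)\ge\langle cw^*-v,\Delta\rangle+\tfrac c2\|\Delta\|_A^2,$$

so $\|\Delta\|_A\le\frac2c\|v\|_{A^{-1}}+2R$.

Each coordinate of $A^{-1/2}v$ has the form $\frac12\sum_ia_i\xi_i$ with $\|a\|\le1$. By Lemma D.1, $\|v\|_{A^{-1}}\le\sqrt{db_\ell}$ except with probability $2de^{-2b_\ell}\le\delta/(4\ell(\ell+1))$. When this bound holds, $|\langle\Delta,x\rangle|\le\epsilon_\ell\|\Delta\|_A\le R_\ell$ on $\mathcal P_{\ell-1}\setminus\mathcal Q_\ell$.

The pseudo-labels then agree with $h^*$, and $m(x)\le|\langle w^*,x\rangle|\le\gamma_\ell=4R_{\ell+1}$ on $\mathcal P_\ell$. By induction this holds at all stages, except with probability $\delta/4$.

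The algorithm stops by stage $T+\lceil\log_2R\rceil$, so $b_\ell=O(\lambda+R)$. The determinant bound of Lemma A.2 gives $T_\ell=O(\kappa e^{16R_\ell}d/\gamma_\ell^2)$. Stages with $R_\ell\le1$ therefore satisfy the length hypothesis of Lemma A.3 with $O(\kappa)$ in place of $\kappa$.

The other stages number at most $\lceil\log_2R\rceil$ and make $O(\kappa U)$ queries in total. Each such query adds at most 1 to either sum in Lemma A.3, and the bound on $\gamma_L$ there does not use stage lengths. The bound on $Z_r$ and Lemma A.4 now finish the proof as for Theorem 4.1. ∎

## C Proofs for Section 6

**Proof of Theorem 6.1.** The accuracy step is the usual least-squares argument (Russo and Van Roy, 2013). Apply Lemma D.2 to the indicators $\mathbf 1\{f(x_i)\le j/T\}$, $1\le i,j\le T$. This gives a set $\mathcal G\subseteq\mathcal F$ of at most $M_0$ functions, depending only on the pool, that approximates every $f\in\mathcal F$ within $1/T$ on the pool.

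Condition as in Lemma A.1. Let $\Lambda$ be the square loss on $\mathcal Q_\ell$, and put $s=\log(3\ell(\ell+1)M_0/\delta)$. By Lemma D.1 and Markov's inequality, except with probability $M_0e^{-s}=\delta/(3\ell(\ell+1))$, every $g\in\mathcal G$ satisfies

$$\Lambda(g)-\Lambda(f^*)=\|g-f^*\|_{\mathcal Q_\ell}^2-\sum_{x_i\in\mathcal Q_\ell}\xi_i\,(g-f^*)(x_i)\ge\tfrac12\|g-f^*\|_{\mathcal Q_\ell}^2-s.$$

Replacing $\widehat f_\ell$ by its approximation changes both its loss and its squared distance to $f^*$ by at most 2. Since $\Lambda(\widehat f_\ell)\le\Lambda(f^*)$, we get $\|\widehat f_\ell-f^*\|_{\mathcal Q_\ell}^2\le2s+6$.

By the definition of $D$, it follows that $|\widehat f_\ell-f^*|\le\epsilon_\ell\sqrt{2s+7}\le2^{-\ell}$ on $\mathcal P_{\ell-1}\setminus\mathcal Q_\ell$. So the pseudo-labels agree with $h^*$, and $m\le\gamma_\ell:=2^{2-\ell}$ on $\mathcal P_\ell$.

Set $d=4\max\{1,\mathrm{Dim}\}$, so that $n\le d\le4n$. The stopping test reads $|\mathcal P_\ell|<d/\gamma_\ell^2$, and $L\le T$. Ordering the pool with the selections of stage $\ell$ first shows $T_\ell\epsilon_\ell^2\le\mathrm{Dim}$. Thus $T_\ell\le\kappa d/\gamma_\ell^2$ with $\kappa=4K_T^2=O(V\lambda)$.

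The integer $n$ is random, but it lies in $\{1,\dots,T\}$. Applying the binomial bound to each possible value gives, with probability at least $1-\delta/3$,

$$Z_{r_n}\le S:=4n/r_n^2+\log(3T/\delta)=O(\lambda n/r_n^2).$$

The classifiers $\operatorname{sgn}(f-1/2)$, $f\in\mathcal F$, have VC dimension at most $V$. Lemma A.3 and Lemma A.4, with $M=(2T+1)^V$, give the three bounds. ∎

## D Ancillary technical results

These are the two textbook results used above.

**Lemma D.1 (Hoeffding, 1963).** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each taking values in an interval of length 2. For $a\in\mathbb R^n$ and $z\ge0$,*

$$\mathbb E\,e^{\sum_ia_i\xi_i}\le e^{\|a\|^2/2},\qquad\mathbb P\Big(\Big|\sum_ia_i\xi_i\Big|>z\|a\|\Big)\le2e^{-z^2/2}.$$

**Lemma D.2 (Sauer, 1972; Vapnik and Chervonenkis, 1971).** *A class of VC dimension at most $V$ labels any $n$ points in at most $(n+1)^V$ ways, and in at most $(en/V)^V$ ways if $n\ge V\ge1$. The classifiers $\operatorname{sgn}\langle w,\cdot\rangle$ on $\mathbb R^d$ have VC dimension $d$.*
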